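\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Beyond Composite Scoring Rules: A Non-Kernel Divergence with Breakdown Point One Half in Every Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Non-Kernel Divergence with Breakdown Point One Half}
\institute{}
\maketitle

\begin{abstract}
The H\"older, functional density power and $\xi$-H\"older divergences were introduced to allow robust estimation without kernel smoothing. We determine how much contamination such divergences can withstand, and construct one that attains the maximum. First, we prove that every proper score formed from finitely many integrals of functions of the model density has worst-case breakdown point zero over all models. No smoothness or invariance is assumed. Second, we define a strictly proper, affine invariant, non-kernel divergence that withstands every contamination fraction below $1/2$, in every model and every dimension, with no condition on the outliers. It retains the zero latent bias of the $\gamma$-divergence. Its global minimizer satisfies a finite-sample risk bound in every VC model, and it is asymptotically efficient in regular models when the power parameter tends to zero. We also prove that no fixed smooth proper score based on likelihood values combines a positive worst-case breakdown point with an efficiency bounded away from zero over all models.
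\end{abstract}

\section{Introduction}
Two standard robust replacements for the likelihood are the density power divergence (DPD) \cite{Basu} and the $\gamma$-divergence \cite{FE,Jones}. Both are non-kernel divergences \cite{Jana}, meaning that the empirical distribution can be inserted without smoothing. Both give affine equivariant estimators and approach maximum likelihood as the power $\gamma$ tends to zero. The $\gamma$-divergence also has no latent bias under remote outliers \cite{FE}.

Their global robustness is weaker. Consider the $d$-variate normal model and let the covariance shrink around a contaminating point mass. The DPD criterion tends to $-\infty$ once the mass exceeds $\gamma(1+\gamma)^{-1-d/2}$. The $\gamma$-divergence criterion does so for every positive mass. Such spurious minima are discussed in \cite{Basu,Jones,bridge}.

Much subsequent work has enlarged the supply of non-kernel divergences. Examples are the bridge divergence \cite{bridge}, the H\"older divergence \cite{KF14}, the functional density power divergence (FDPD) \cite{Ray} and the norm-based Bregman divergence \cite{NB}. Kobayashi \cite{Kob} identified the intersection of the H\"older divergence and the FDPD, and united the two in the $\xi$-H\"older divergence. Roy et al.\ \cite{Roy1} obtained dimension-free breakdown bounds, such as $\gamma/(1+\gamma)$ for the DPD, under conditions on the $L^{1+\gamma}$ norms of the model and of the outliers. More recently, the best asymptotic variance for a prescribed breakdown point was determined, under regularity conditions, within a family that contains the FDPD \cite{Roy2}. This leaves a basic question. Is there one non-kernel divergence that has the maximal breakdown point in every model and keeps the other properties above?

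Other general methods achieve robustness by different means. Minimum disparity estimators are efficient and can have breakdown point $1/2$ \cite{Beran,PB}, but they need a kernel estimate or an auxiliary enveloping model \cite{dispair}. Minimum distance estimators \cite{DL} are usually inefficient. The $\rho$-estimators \cite{BB,BBS} have sharper risk bounds than ours and are efficient in regular models, but they solve a min--max problem whose criterion depends on the whole model.

We answer the question in two parts. The answer is negative for the families above, and for every extension by finitely many integrals (Theorem~\ref{thm:finite}). It becomes positive when the density power is saturated at a scale chosen by the data (Theorems~\ref{thm:main}--\ref{thm:eff}). The efficiency of the resulting divergence approaches one in each regular model. Theorem~\ref{thm:uniform} shows that no robust smooth score can have such a guarantee uniformly over models.

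The construction draws on several known ideas. Minimizing an implicitly defined scale is the principle of S-estimation \cite{Davies,RY}. Bregman scores with a bounded transform of the likelihood go back to \cite{EK}, and the unknown inlier fraction is taken from \cite{KF15}. Minimizing a robust average of losses appears in \cite{BJL,HL}, where the criterion is not proper in general. The longer proofs are given in the appendix.

\section{Notation and definitions}
Let $\nu$ be Lebesgue measure on $\mathbb{R}^d$, and write $\langle f\rangle=\int f\,d\nu$ and $Qu=\int u\,dQ$. Let $\mathcal{P}$ be the set of Borel functions $f:\mathbb{R}^d\to[0,\infty)$ with $\langle f\rangle=1$. A model is any subset $\mathcal{M}\subseteq\mathcal{P}$. A nonnegative function used in place of a measure stands for the measure with that density. We write
\[
\TV(p,f)=\langle(p-f)_+\rangle=1-\langle p\wedge f\rangle,\qquad \He^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .
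\]
A step density takes finitely many values and has bounded support.

\begin{definition}[Likelihood-based score]
A score assigns a value $S(Q,f)\in(-\infty,\infty]$ to a probability measure $Q$ and a density $f$. It is proper if $S(p,f)\ge S(p,p)$ for all densities $p,f$, and strictly proper if equality also forces $f=p$ almost everywhere. Its divergence is $S(p,f)-S(p,p)$. The score is likelihood-based if
\[
S(Q,f)=S[\mu,\pi]
\]
depends only on the law $\mu$ of $f(X)$ for $X\sim Q$ and the law $\pi$ of $f(X)$ for $X\sim f$. Its entropy is then $H(\pi)=S[\pi,\pi]$.
\end{definition}
A likelihood-based score uses a sample only through $f(X_1),\dots,f(X_n)$, so it is non-kernel. For $\delta\ge0$, a $\delta$-minimizer is an $\hat f\in\mathcal{M}$ with $S(Q,\hat f)\le\inf_{f\in\mathcal{M}}S(Q,f)+\delta$.

\begin{definition}[Breakdown point]
A score breaks down at level $\eps$ at $p\in\mathcal{M}$ if there are probability measures $K_j$ and minimizers $f_j$ of $S((1-\eps)p+\eps K_j,\cdot)$ over $\mathcal{M}$ such that $\langle p\wedge f_j\rangle\to0$. The universal breakdown point $\eps^*(S)$ is the infimum of these levels over all $\mathcal{M}$ and all $p\in\mathcal{M}$.
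\end{definition}
In the normal model, $\langle p\wedge f_j\rangle\to0$ holds exactly when the mean and covariance leave every compact subset of the parameter space. Thus both explosion and implosion count as breakdown; compare condition (BP2) in \cite{Roy1}. Every score has $\eps^*(S)\le1/2$, as is seen from the equal mixture of two mutually singular densities.

\section{Related divergences}
The composite scoring rules studied in \cite{KF14,Kob} have the form $T(\langle gU(f)\rangle,\langle V(f)\rangle)$. We allow any finite number of integrals.

\begin{definition}[Score of finite type]
A score is of finite type if
\begin{equation}\label{eq:finite}
S(Q,f)=T\bigl(QU_1(f),\dots,QU_k(f),\langle V_1(f)\rangle,\dots,\langle V_k(f)\rangle\bigr),
\end{equation}
where $T$ is arbitrary, the functions $U_i,V_i$ are finite on $(0,\infty)$, and $V_i(0)=0$.
\end{definition}
These scores are likelihood-based, since $\langle V_i(f)\rangle=\int V_i(z)z^{-1}d\pi(z)$. The case $k=1$ contains the separable and the norm-based Bregman scores. It also contains the $\xi$-H\"older score \cite{Kob},
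\[
S_{\eta,\xi,\gamma}(Q,f)=\eta\left(\frac{\xi(Qf^\gamma)}{\xi(\langle f^{1+\gamma}\rangle)}\right)\xi(\langle f^{1+\gamma}\rangle),
\]
where $\eta(1)=-1$, $\eta(z)\ge-z^{1+\gamma}$, and $\log\xi(e^z)$ is strictly increasing and convex. Up to increasing transformations, this family includes the H\"older score, the score of the FDPD, and the $\gamma$-score
\begin{equation}\label{eq:gamma}
\log\langle f^{1+\gamma}\rangle-\frac{1+\gamma}{\gamma}\log Qf^\gamma .
\end{equation}

\section{Breakdown of composite scoring rules}
\begin{theorem}\label{thm:finite}
Every proper score of finite type has $\eps^*(S)=0$.
\end{theorem}
The score only needs to be defined and proper on step densities. For each $\eps>0$, breakdown occurs at a uniform density in a countable model, under contaminations that have densities.

The proof rests on two properties of the entropy. Let $\Pi$ be the set of finitely supported probability measures on $(0,\infty)$. Each $\pi\in\Pi$ is the law of $f(X)$, $X\sim f$, for a step density $f$ with $\nu(f=z)=\pi(\{z\})/z$. We then say that $f$ has law $\pi$.

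\begin{lemma}\label{lem:entropy}
Let $S$ be proper and likelihood-based.
\begin{enumerate}
\item[(a)] If $\pi'$ arises from $\pi\in\Pi$ by moving mass from one point to a smaller positive point, then $H(\pi')\ge H(\pi)$.
\item[(b)] If $0<\eps<\eps^*(S)$, then for every $a>0$ there is $a'\in(0,a)$ such that
\begin{equation}\label{eq:necessary}
H\bigl((1-\eps)\delta_a+\eps\rho\bigr)<H\bigl((1-\eps)\delta_{a'}+\eps\rho'\bigr)\quad\text{for all }\rho,\rho'\in\Pi .
\end{equation}
\end{enumerate}
\end{lemma}
Thus, spreading the bulk of a density far enough must raise the entropy, whatever happens to the remaining mass. Finitely many integrals cannot achieve this at every level $a$.

\begin{remark}
General Bregman scores $S(Q,f)=Qs_f$ need not be of finite type. If the $s_f$ are real-valued and integrable against step densities, strict propriety still excludes $\eps^*(S)=1/2$. Indeed, suppose $\eps^*(S)=1/2$, let $p,f$ be mutually singular step densities, and put $u=s_f-s_p$. Point contaminations in the model $\{p,f\}$, with $\eps\uparrow1/2$, give
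\[
\sup u\ge\langle pu\rangle\ge-\inf u\ge-\langle fu\rangle\ge\sup u .
\]
Hence $u$ is constant almost everywhere on $\{p>0\}$. For two step densities $p_1,p_2$ with the same positivity set, $s_{p_1}-s_{p_2}$ is then constant almost everywhere on that set. This contradicts strict propriety.
\end{remark}

Lemma~\ref{lem:entropy} also limits the efficiency of scores that are not of finite type. Call a likelihood-based score \emph{smooth} if, for every $k$, the function
\[
s_k(q,r,b)=S\Bigl[\sum_{i=1}^kq_i\delta_{b_i},\ \sum_{i=1}^kr_i\delta_{b_i}\Bigr]
\]
is finite and $C^2$, up to the boundary, near $\{q=r\}$. Here $q,r$ range over the closed probability simplex and $b\in(0,\infty)^k$.

Consider a histogram model $f_\theta=\sum_ib_i(1+\theta\ell_i)1_{A_i}$ with disjoint cells, where $r_i=b_i\nu(A_i)>0$ and $\sum_ir_i\ell_i=0$. The score is a function $s(q,\theta)$ of the cell frequencies and the parameter. Put $\psi_i=-\partial_{q_i}\partial_\theta s(r,0)$, which is defined up to a common additive constant. Differentiating the first-order condition of propriety gives $\partial_\theta^2s(r,0)=\mathrm{Cov}_r(\psi,\ell)$. If this is positive, the consistent root of $\partial_\theta s=0$ has asymptotic variance $\mathrm{Var}_r\psi/\mathrm{Cov}_r(\psi,\ell)^2$ by the delta method. We therefore say that the efficiency is at least $\kappa$ if
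\begin{equation}\label{eq:kappa}
\mathrm{Cov}_r(\psi,\ell)^2\ge\kappa\,\mathrm{Var}_r\psi\,\mathrm{Var}_r\ell .
\end{equation}

\begin{theorem}\label{thm:uniform}
Let $S$ be proper, likelihood-based and smooth. If its efficiency is at least $\kappa$ in every histogram model, for some $\kappa\in(0,1]$, then $\eps^*(S)=0$.
\end{theorem}

\section{Self-scaled density power divergence}
\subsection{Definition}
For $0<\gamma\le1$, define
\[
U(z)=\frac{z^\gamma}{1+z^\gamma},\qquad w(z)=zU'(z)=\gamma U(z)(1-U(z)),\qquad V(z)=\int_0^zw(s)\,ds .
\]
The function $U$ is strictly increasing and concave. Moreover, $0\le w\le\gamma/4$, so $0\le V(z)\le\gamma z/4$. For $t>0$ and an integrable function $h\ge0$, put
\[
M_t(Q,h)=QU(th)-\frac1t\langle V(th)\rangle .
\]

\begin{definition}[Self-scaled density power score and divergence]
The self-scaled density power score is
\begin{equation}\label{eq:score}
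S_\gamma(Q,f)=\log\inf\Bigl\{t>0:\ \max_{0\le m\le1}M_t(Q,mf)\ge\frac12\Bigr\},
\end{equation}
with $\inf\emptyset=\infty$. The corresponding divergence is $D_\gamma(p,f)=S_\gamma(p,f)-S_\gamma(p,p)$.
\end{definition}

If $U(z)$ is replaced by $z^\gamma$ and $m\ge0$ is unrestricted, the maximum in \eqref{eq:score} equals
\[
\frac{t^\gamma}{1+\gamma}\,\frac{(Qf^\gamma)^{1+\gamma}}{\langle f^{1+\gamma}\rangle^{\gamma}} .
\]
This is the equality case of the bound of the density power score by the pseudo-spherical score, which is generalized in \cite[Theorem 3]{Kob}. Then \eqref{eq:score} is the $\gamma$-score \eqref{eq:gamma} up to an additive constant. For our bounded $U$, the scale $t$ does not factor out, and the score involves a continuum of integrals.

The role of H\"older's inequality is now played by Young's inequality:
\[
\Delta(a,c):=V(c)-V(a)-a\bigl(U(c)-U(a)\bigr)=\int_a^c(s-a)U'(s)\,ds\ge0,
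\]
with equality only for $a=c$. For integrable $g,h\ge0$ it gives
\begin{equation}\label{eq:gap}
M_t(g,h)=E_g(t)-B_t(g,h),\qquad B_t(g,h):=\frac1t\langle\Delta(tg,th)\rangle\ge0,
\end{equation}
where
\[
E_g(t):=M_t(g,g)=\int_0^1\langle g\,U(stg)\rangle\,ds .
\]
If $\langle g\rangle>0$, then $E_g$ is continuous and increases strictly from $0$ to $\langle g\rangle$.

\begin{lemma}\label{lem:basic}
The infimum in \eqref{eq:score} is positive, and it is attained if it is finite. Let $\hat f$ be a $\delta$-minimizer whose score is finite and attained at $(\hat t,\hat m)$, and put $\hat h=\hat m\hat f$. Then
\begin{equation}\label{eq:basic}
M_{\hat t}(Q,\hat h)\ge\frac12\ge M_{\hat t}(Q,mf)-\frac{\gamma\delta}2\qquad(f\in\mathcal{M},\ 0\le m\le1).
\end{equation}
\end{lemma}
\begin{proof}
By dominated convergence, $M_t(Q,mf)$ is continuous in $(t,m)$, and $M_t(Q,mf)\le QU(tf)\to0$ as $t\to0$. This proves the first assertion. For $\langle h\rangle\le1$,
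\[
\frac{\partial M_t(Q,h)}{\partial\log t}=Qw(th)-\langle hw(th)\rangle+\frac1t\langle V(th)\rangle\le\frac\gamma2 .
\]
Since $M_t(Q,mf)<1/2$ for all $t<\hat te^{-\delta}$, we obtain \eqref{eq:basic}. \qed
\end{proof}

\subsection{Breakdown point and latent bias}
\begin{theorem}\label{thm:main}
Let $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] The score $S_\gamma$ is likelihood-based and strictly proper on all of $\mathcal{P}$, and $S_\gamma(p,p)$ is always finite.
\item[(b)] Transforming both arguments by $\bm{x}\mapsto\bm{\Sigma}^{-1}(\bm{x}-\bm{\mu})$ subtracts $\log|\det\bm{\Sigma}|$ from $S_\gamma$. Hence $D_\gamma$ is affine invariant.
\item[(c)] For every $p\in\mathcal{P}$ and $\eps<1/2$ there is $c(p,\eps,\gamma)>0$ with the following property. Let $\mathcal{M}$ be any model containing $p$, and suppose that
\begin{equation}\label{eq:near}
\bigl|Q(f>\lambda)-\langle p1_{\{f>\lambda\}}\rangle\bigr|\le\eps\qquad(f\in\mathcal{M},\ \lambda>0).
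\end{equation}
Then $\inf_{\mathcal{M}}S_\gamma(Q,\cdot)$ is finite, and every $1$-minimizer satisfies $\langle p\wedge\hat f\rangle\ge c(p,\eps,\gamma)$.
\end{enumerate}
In particular, $\eps^*(S_\gamma)=1/2$.
\end{theorem}
\begin{proof}
(a) Both terms of $M_t(Q,mf)$ are determined by the two laws of $f(X)$. Let $E_p(\tau)=1/2$. By \eqref{eq:gap}, the inequality $M_t(p,mf)\ge1/2$ fails for $t<\tau$. At $t=\tau$ it holds if and only if $mf=p$ almost everywhere. Since a finite infimum is attained, $S_\gamma(p,f)\ge\log\tau$, with equality exactly when $f=p$ almost everywhere.

(b) The transformed density is $|\det\bm{\Sigma}|f(\bm{\Sigma}\bm{x}+\bm{\mu})$. A change of variables turns $M_t$ into $M_{t|\det\bm{\Sigma}|}$.

(c) Integrating \eqref{eq:near} over the levels gives $|QU(tf)-\langle pU(tf)\rangle|\le\eps$ for all $t$ and all $f\in\mathcal{M}$. Define $t_\pm$ by $E_p(t_\pm)=1/2\pm\eps$. By \eqref{eq:gap},
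\[
\log t_-\le\inf_{\mathcal{M}}S_\gamma(Q,\cdot)\le S_\gamma(Q,p)\le\log t_+ .
\]
A $1$-minimizer therefore has $\hat t\le et_+$. Because $V\ge0$ and $\hat m\le1$,
\[
\langle pU(et_+\hat f)\rangle\ge QU(\hat t\hat h)-\eps\ge\tfrac12-\eps=:2s .
\]
As $U\le1$, the set $\{\hat f\ge\lambda\}$ with $\lambda=U^{-1}(s)/(et_+)$ has $p$-mass at least $s$. Choose $R\ge\lambda$, depending only on $(p,\eps,\gamma)$, so that $\{p>R\}\cup\{|\bm{x}|>R\}$ has $p$-mass at most $s/2$. Then
\begin{equation}\label{eq:core}
A=\{\hat f\ge\lambda,\ p\le R,\ |\bm{x}|\le R\}\quad\text{has $p$-mass at least }s/2 .
\end{equation}
On $A$ we have $p\wedge\hat f\ge\lambda p/R$, so $\langle p\wedge\hat f\rangle\ge\lambda s/(2R)$. Finally, every $Q=(1-\eps)p+\eps K$ satisfies \eqref{eq:near}. \qed
\end{proof}

Remote outliers leave no bias at all. This holds for the global minimizer, even in the nonparametric model of all log-concave densities.

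\begin{theorem}\label{thm:bias}
Let $p\in\mathcal{M}$, $\eps<1/2$ and $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] If $K(f>0)=0$ for all $f\in\mathcal{M}$, then $p$ is the unique minimizer of $S_\gamma((1-\eps)p+\eps K,\cdot)$, up to null sets.
\item[(b)] Let $\mathcal{M}$ consist of log-concave densities, and let $K_j(B)\to0$ for every ball $B$. If $\hat f_j$ is a $\delta_j$-minimizer of $S_\gamma((1-\eps)p+\eps K_j,\cdot)$ and $\delta_j\to0$, then $\TV(p,\hat f_j)\to0$ and $\hat m_j\to1-\eps$.
\end{enumerate}
\end{theorem}

\subsection{Risk bound and efficiency}
Let $X_1,\dots,X_n$ be independent with law $P$, and let $P_n$ be their empirical distribution. Let $Q_n$ be the empirical distribution after at most $\eps n$ of the points have been replaced arbitrarily.

\begin{assumption}\label{as:vc}
The class $\{tf:t\ge0,\ f\in\mathcal{M}\}$ is VC-subgraph of dimension at most $v$, where $v\ge1$. Every member of $\mathcal{M}$ is a pointwise limit of a sequence from a fixed countable subset of $\mathcal{M}$.
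\end{assumption}
This holds for finite-dimensional exponential families. It also holds for normal mixtures with a bounded number of components and unrestricted covariances \cite[Chapter 8]{AB}, where the likelihood is unbounded. We measure the spread of $\log p$ by
\[
\varrho_p(r)=\min_{c\in\mathbb{R}}\langle p1_{\{|\log p-c|>r\}}\rangle .
\]
This quantity is affine invariant, and it tends to zero as $r\to\infty$ for every $p$.

\begin{theorem}\label{thm:risk}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{as:vc}. Let $P$ be arbitrary, $p\in\mathcal{M}$, $0<\gamma\le1$, $n\ge3$ and $L,x\ge1$. With probability at least $1-e^{-x}$, every $\delta$-minimizer of $S_\gamma(Q_n,\cdot)$ satisfies
\[
\TV(p,\hat f)\le C\varrho_p\Bigl(\frac L\gamma\Bigr)+Ce^L\sqrt{\frac1\gamma\Bigl(\He^2(P,p)+\eps+\frac{v\log n+x}{n}\Bigr)+\delta}\ .
\]
\end{theorem}
Take $P=p$, $\eps=0$ and $\delta\le1/n$. The estimator is then consistent for every fixed $\gamma$, without compactness, envelope or moment conditions. If $\langle p^{1/2}\rangle$ and $\langle p^{3/2}\rangle$ are finite, Markov's inequality gives $\varrho_p(\log n)=O(n^{-1/2})$. The choice $\gamma=1/\log n$ then yields the rate $\sqrt{v/n}\,\log n$.

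For efficiency, we add identifiability to the usual local conditions for maximum likelihood \cite[Theorem 5.39]{vdV}.

\begin{assumption}\label{as:reg}
We have $\mathcal{M}=\{f_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb{R}^k$, and $P$ has density $p=f_{\theta_0}$ for an interior point $\theta_0$. Moreover:
\begin{enumerate}
\item[(i)] $\TV(p,f_{\theta_j})\to0$ implies $\theta_j\to\theta_0$.
\item[(ii)] The model is differentiable in quadratic mean at $\theta_0$, with score function $\dot\ell$ and nonsingular Fisher information $I$.
\item[(iii)] Near $\theta_0$, the densities have a common positivity set. On this set, $|\log f_\theta-\log f_{\theta'}|\le\Lambda|\theta-\theta'|$ for a function $\Lambda$ with $P\Lambda^2<\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:eff}
Under Assumptions~\ref{as:vc} and~\ref{as:reg}, let $\hat\theta_{n,\gamma}$ be a $\delta_n$-minimizer of $S_\gamma(P_n,f_\theta)$ over $\Theta$, where $0<\delta_n=o(1/n)$. Put
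\[
R_{n,\gamma}=\sqrt n(\hat\theta_{n,\gamma}-\theta_0)-\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\dot\ell(X_i).
\]
If $\gamma_n\to0$ and $n\gamma_n/\log n\to\infty$, then $R_{n,\gamma_n}\to0$ in probability. Hence $\sqrt n(\hat\theta_{n,\gamma_n}-\theta_0)$ converges in law to $N(0,I^{-1})$. For fixed powers,
\[
\lim_{\gamma\to0}\limsup_{n\to\infty}\Pr(|R_{n,\gamma}|>u)=0\qquad\text{for every }u>0 .
\]
\end{theorem}
Thus a fixed small $\gamma$ brings the estimator arbitrarily close to an efficient one, while the breakdown point stays at $1/2$. The constant $c(p,\eps,\gamma)$ may deteriorate as $\gamma\to0$. A second stage, in the spirit of MM-estimation \cite{Yohai}, removes this dependence.

\begin{corollary}\label{cor:two}
Let $\tilde f_n=f_{\tilde\theta_n}$ be an $n^{-2}$-minimizer of $S_{1/\log n}(Q_n,\cdot)$ over the set of $1$-minimizers of $S_1(Q_n,\cdot)$. Under Assumptions~\ref{as:vc} and~\ref{as:reg}, $\tilde\theta_n$ is asymptotically efficient when $Q_n=P_n$. For each $\eps<1/2$ there is $c(p,\eps)>0$ such that, almost surely for all large $n$, $\langle p\wedge\tilde f_n\rangle\ge c(p,\eps)$ under every replacement of at most $\eps n$ observations.
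\end{corollary}

\section{Conclusion and future directions}
No choice of the free functions in the H\"older, functional density power or $\xi$-H\"older divergence gives a positive breakdown point over all models. Adding finitely many integrals does not help. The self-scaled divergence attains the maximal value $1/2$, together with affine invariance, zero latent bias, and efficiency tending to one in each regular model.

We have not addressed the computation of the global minimizer, which is a nonconvex problem in general. We also do not claim that the bias bounds are sharp for outliers close to the data. These two questions, and an extension to conditional densities, are left open.

\clearpage
\appendix
\section{Proof of Lemma \ref{lem:entropy}}
(a) Suppose that mass $s$ moves from $a$ to $a'<a$. Let $g$ be a step density with law $\pi$. Choose $B\subseteq\{g=a\}$ of volume $s/a$, and a bounded set $B'\supseteq B$ of volume $s/a'$ with $g=0$ on $B'\setminus B$. Let $f=a'$ on $B'$ and $f=g$ elsewhere. Then $f(X)$ has law $\pi'$ under both $f$ and $g$. Hence $H(\pi')=S(g,f)\ge S(g,g)=H(\pi)$.

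(b) Suppose that the assertion fails for $a$. For each $j\ge1$, put $a_j=a/(j+1)$ and choose $\rho_j,\rho_j'$ that violate \eqref{eq:necessary} with $a'=a_j$. Take boxes $A\subset A_j$ in $\{x_1<0\}$ with volumes $(1-\eps)/a$ and $(1-\eps)/a_j$. Take step functions $k_1,k_1',k_2,k_2',\dots$ of mass $\eps$, with pairwise disjoint supports in $\{x_1>0\}$, such that
\[
g_j=a1_A+k_j\qquad\text{and}\qquad f_j=a_j1_{A_j}+k_j'
\]
have laws $(1-\eps)\delta_a+\eps\rho_j$ and $(1-\eps)\delta_{a_j}+\eps\rho_j'$. Put
\[
p=1_A/\nu(A),\qquad q_j=(1-\eps)p+k_j',\qquad\mathcal{M}=\{p,f_1,f_2,\dots\}.
\]
The law of $f_j(X)$ is the same under $q_j$ and $f_j$. Every other $f\in\mathcal{M}$ vanishes on the supports of $k_j$ and $k_j'$, so the law of $f(X)$ is the same under $q_j$ and $g_j$. Therefore
\[
S(q_j,f)=S(g_j,f)\ge S(g_j,g_j)\ge S(f_j,f_j)=S(q_j,f_j).
\]
Thus $f_j$ is a minimizer at $q_j$. Since $\langle p\wedge f_j\rangle\le a_j\nu(A)\to0$, the score breaks down at level $\eps$. This is a contradiction. \qed

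\section{Proof of Theorem \ref{thm:finite}}
By \eqref{eq:finite}, $H(\pi)=T(\int W\,d\pi)$, where
\[
W(z)=\bigl(U_1(z),\dots,U_k(z),V_1(z)/z,\dots,V_k(z)/z\bigr)\in\mathbb{R}^{2k}.
\]
Suppose that $0<2\alpha<\eps^*(S)$, and fix an integer $N>2k/\alpha$. Starting from $a_0=1$, apply Lemma~\ref{lem:entropy}(b) repeatedly with $\eps=2\alpha$ to obtain $a_0>a_1>\dots>a_N$. Let $u$ be the uniform distribution on these $N+1$ points. For $1\le j\le N$, put
\[
\pi_j^1=(1-2\alpha)\delta_{a_{j-1}}+\alpha\delta_{a_N}+\alpha u,\qquad
\pi_j^0=(1-2\alpha)\delta_{a_j}+\alpha\delta_{a_0}+\alpha u .
\]
By \eqref{eq:necessary},
\begin{equation}\label{eq:strict}
H(\pi_j^1)<H(\pi_j^0)\qquad\text{for every }j .
\end{equation}
With $e_i=W(a_i)-W(a_{i-1})$, we have
\[
d_j:=\int W\,d(\pi_j^1-\pi_j^0)=\alpha\sum_{i=1}^Ne_i-(1-2\alpha)e_j .
\]

We claim that some $d_j$ is a nonnegative combination of $e_1,\dots,e_N$. The argument is a dimension count related to the total sensitivity bounds of \cite{LS}. If the claim fails, Farkas' lemma gives linear functionals $L_j$ with $L_j(e_i)\ge0$ for all $i$ and $L_j(d_j)<0$. Then $L_j(e_j)>0$, so we may normalize by $\sum_iL_j(e_i)=1$. The inequality $L_j(d_j)<0$ now gives $L_j(e_j)>\alpha$.

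The matrix $(L_j(e_i))_{j,i}$ therefore has trace greater than $N\alpha>2k$. However, it is stochastic and has rank at most $2k$. It has at most $2k$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most one. This contradiction proves the claim.

Fix $j$ with $d_j=\sum_ic_ie_i$ and $c_i\ge0$. For $0\le s\le1$, let $\pi^s=(1-s)\pi_j^0+s\pi_j^1$. Each $\pi^s$ has mass at least $\alpha/(N+1)$ at every $a_i$. Choose an integer $m\ge1$ with $\max_ic_i/m\le\alpha/(N+1)$. For $s\le1-1/m$, the measure
\[
\tilde\pi^s=\pi^s+\frac1m\sum_{i=1}^Nc_i(\delta_{a_i}-\delta_{a_{i-1}})
\]
belongs to $\Pi$ and arises from $\pi^s$ by moving mass downward. It also satisfies $\int W\,d\tilde\pi^s=\int W\,d\pi^{s+1/m}$. By Lemma~\ref{lem:entropy}(a),
\[
H(\pi^{s+1/m})=H(\tilde\pi^s)\ge H(\pi^s).
\]
After $m$ steps we obtain $H(\pi_j^1)\ge H(\pi_j^0)$, contrary to \eqref{eq:strict}. \qed

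\section{Proof of Theorem \ref{thm:uniform}}
\subsection{Derivative of the entropy}
Fix $\pi\in\Pi$. For $z>0$, let $\phi_1(z)$ and $\phi_2(z)$ be the partial derivatives at the origin of
\[
(u_1,u_2)\mapsto S\bigl[(1-u_1)\pi+u_1\delta_z,\ (1-u_2)\pi+u_2\delta_z\bigr].
\]
Both are $C^1$ in $z$. Their sum $\phi(z)$ is the derivative of $H$ at $\pi$ in the direction $\delta_z-\pi$. It is nonincreasing in $z$ by Lemma~\ref{lem:entropy}(a).

Let $f$ be a step density with law $\pi$. Let $B$ be a set of small volume $\sigma$ outside its support, and put $f_z=(1-z\sigma)f+z1_B$. Write $\pi^{(\lambda)}$ for the image of $\pi$ under multiplication by $\lambda$. Under $f_y$, the law of $f_z(X)$ is $(1-y\sigma)\pi^{(1-z\sigma)}+y\sigma\delta_z$. With $c=\partial_\lambda H(\pi^{(\lambda)})|_{\lambda=1}$, we obtain
\[
S(f_y,f_z)=H(\pi)+\sigma\bigl[y\phi_1(z)+z\phi_2(z)-cz\bigr]+o(\sigma).
\]
By propriety, the bracket is minimized at $z=y$. The first-order condition is $(z\phi)'=\phi_1+c$. Adding the inequalities for $(y,z)$ and $(z,y)$ shows that $\phi_1$ is nonincreasing. Consequently,
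\begin{equation}\label{eq:J}
J(z):=-z^2\phi'(z)=z\phi(z)-z(\phi_1(z)+c)\ge0,\qquad J'(z)=-z\phi_1'(z)\ge0 .
\end{equation}

\subsection{Consequence of uniform efficiency}
Fix $z_1,z_2>0$ and $\alpha_1,\alpha_2$ with $\alpha_1^2+\alpha_2^2=1$. Form a histogram model as follows. The first cells have the levels of $\pi$, the masses of $(1-4\beta)\pi$, and $\ell=0$. Four further cells have mass $\beta$ each, levels $z_1,z_1,z_2,z_2$, and $\ell=\alpha_1,-\alpha_1,\alpha_2,-\alpha_2$, respectively.

Let $\chi_j$ be half the difference of $\psi$ between the first and second new cells at level $z_j$. Then
\[
\mathrm{Cov}(\psi,\ell)=2\beta(\alpha_1\chi_1+\alpha_2\chi_2),\qquad\mathrm{Var}\,\psi\ge2\beta(\chi_1^2+\chi_2^2),\qquad\mathrm{Var}\,\ell=2\beta .
\]
As $\beta\to0$, smoothness gives
\[
\chi_j\to-\tfrac12\,\partial_\theta\bigl[\phi_1(z_j(1+\theta\alpha_j))-\phi_1(z_j(1-\theta\alpha_j))\bigr]_{\theta=0}=\alpha_jJ'(z_j).
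\]
Hence \eqref{eq:kappa} implies
\[
\alpha_1^2J'(z_1)+\alpha_2^2J'(z_2)\ge\sqrt\kappa\,|\alpha_1|\,J'(z_1).
\]
Taking $\alpha_1^2=\kappa/4$ yields $J'(z_2)\ge(\kappa/4)J'(z_1)$ for all $z_1,z_2$.

By \eqref{eq:J}, $J(z)=J(0+)+\int_0^zJ'$ with $J(0+)\ge0$. It follows that $J(y)/y\ge(\kappa/4)J(z)/z$ whenever $y\le z$. Since $J(z)/z=-d\phi/d\log z$, we conclude that
\begin{equation}\label{eq:slopes}
\frac{\phi(a'')-\phi(a')}{\log(a'/a'')}\ge\frac\kappa4\,\frac{\phi(a')-\phi(a)}{\log(a/a')}\qquad(a''<a'<a).
\end{equation}
This holds at every $\pi\in\Pi$.

\subsection{Breakdown}
Suppose that $0<\eps<\eps^*(S)$. Take $a=1$ and $a'$ from Lemma~\ref{lem:entropy}(b). Choose $a''$ so small that $(\eps\kappa/4)\log(a'/a'')\ge\log(a/a')$. Along the segment from $\delta_{a'}$ to $(1-\eps)\delta_a+\eps\delta_{a''}$, the derivative of $H$ is
\[
\eps\bigl(\phi(a'')-\phi(a')\bigr)-(1-\eps)\bigl(\phi(a')-\phi(a)\bigr),
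\]
where $\phi$ is taken at the current point. This is nonnegative by \eqref{eq:slopes}. Thus $H((1-\eps)\delta_a+\eps\delta_{a''})\ge H(\delta_{a'})$, contrary to \eqref{eq:necessary}. \qed

\section{Proof of Theorem \ref{thm:bias}}
Put $g=(1-\eps)p$. Since $\langle g\rangle>1/2$, there is a unique $\tau$ with $E_g(\tau)=1/2$.

(a) For $f\in\mathcal{M}$ we have $M_t(g+\eps K,mf)=M_t(g,mf)$. By \eqref{eq:gap} and Lemma~\ref{lem:basic}, the score is at least $\log\tau$. Equality holds exactly when $mf=g$ almost everywhere for some $m\le1$, that is, when $f=p$ almost everywhere.

(b) We may assume that $\delta_j\le1$. We first find a common envelope for the $\hat f_j$. All constants below are independent of $j$.

By \eqref{eq:core}, the convex set $\{\hat f_j\ge\lambda,\ |\bm{x}|\le R\}$ has volume at least $s/(2R)$. It therefore contains a ball of a fixed radius $r>0$, with centre $\bm{x}_j$, say. For any $\bm{x}$, log-concavity gives $\hat f_j\ge(\lambda\hat f_j(\bm{x}))^{1/2}$ on the ball of radius $r/2$ around $(\bm{x}+\bm{x}_j)/2$. As $\langle\hat f_j\rangle=1$, the $\hat f_j$ are uniformly bounded.

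The convex set $\{\hat f_j\ge\lambda/2\}$ has volume at most $2/\lambda$ and contains the ball of radius $r$ around $\bm{x}_j$. Hence it lies in an open ball of a fixed radius $R'$ around $\bm{x}_j$. Log-concavity along rays gives
\[
\hat f_j(\bm{x})\le\hat f_j(\bm{x}_j)\,2^{-|\bm{x}-\bm{x}_j|/R'}\qquad\text{for }|\bm{x}-\bm{x}_j|\ge R' .
\]
Thus $\hat f_j\le\bar f:=Ce^{-c|\bm{x}|}$ for some $C,c>0$.

The proof of Theorem~\ref{thm:main}(c) gives $\hat t_j\le et_+$. Therefore $K_jU(\hat t_j\hat h_j)\le K_jU(et_+\bar f)\to0$. Applying \eqref{eq:basic} with $mf=g$, we get
\[
E_g(\hat t_j)-B_{\hat t_j}(g,\hat h_j)\ge\tfrac12-o(1),\qquad E_g(\hat t_j)\le\tfrac12+o(1).
\]
Hence $\hat t_j\to\tau$ and $B_{\hat t_j}(g,\hat h_j)\to0$. Every subsequence has a further subsequence along which $\Delta(\hat t_jg,\hat t_j\hat h_j)\to0$ almost everywhere, and so $\hat h_j\to g$ almost everywhere. Dominated convergence gives $\hat h_j\to g$ in $L^1$. It follows that $\hat m_j=\langle\hat h_j\rangle\to1-\eps$ and $\hat f_j\to p$ in $L^1$. \qed

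\section{Proof of Theorem \ref{thm:risk}}
Throughout this proof, $C$ denotes absolute constants.

\subsection{Uniform deviation bound}
Let $\Phi=\{U(tf)-U(t'p):t,t'\ge0,\ f\in\mathcal{M}\}$. Its members take values in $[-1,1]$. Monotone maps preserve the VC-subgraph property. Hence, under any probability measure, the $L^2$ covering numbers of $\Phi$ at radius $u\in(0,1)$ are at most $(C/u)^{Cv}$.

For such a class, the entropy bound for the expected supremum and Talagrand's inequality \cite[Chapter 3]{GN} give the following. For $n^{-1/2}\le\sigma\le1$, with probability at least $1-e^{-x}$,
\[
\sup_{\phi\in\Phi,\ P\phi^2\le\sigma^2}|(P_n-P)\phi|\le C\Bigl(\sigma\sqrt{\frac{v\log n+x}n}+\frac{v\log n+x}n\Bigr).
\]
We take a union bound over the $O(\log n)$ dyadic values of $\sigma$. With probability at least $1-e^{-x}$,
\[
|(P_n-P)\phi|\le\sqrt{\zeta_0}\,\|\phi\|_P+\zeta_0\quad(\phi\in\Phi),\qquad\zeta_0=C\,\frac{v\log n+x}n,
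\]
where $\|\cdot\|_P$ is the norm of $L^2(P)$.

We also have $|(Q_n-P_n)\phi|\le2\eps$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\phi\|_P\le\|\phi\|_p+\He(P,p),\qquad|P\phi-\langle p\phi\rangle|\le\He(P,p)\,(\|\phi\|_P+\|\phi\|_p).
\]
On the same event, therefore,
\begin{equation}\label{eq:dev}
|Q_n\phi-\langle p\phi\rangle|\le\sqrt\zeta\,\|\phi\|_p+\zeta\quad(\phi\in\Phi),\qquad\zeta=C\bigl(\He^2(P,p)+\eps+\zeta_0\bigr)+\gamma\delta .
\end{equation}
Write $\varrho=\varrho_p(L/\gamma)$. We may assume that $\varrho\le1/16$ and $\sqrt\zeta+2\zeta\le1/16$, since otherwise the asserted bound is trivial. Then $M_t(Q_n,p)\ge E_p(t)-1/16$. Hence $S_\gamma(Q_n,p)<\infty$, and Lemma~\ref{lem:basic} applies.

\subsection{Bound on the gap}
Since $U$ is concave with $U(0)=0$ and $U\le1$, we have $a|U(s)-U(a)|\le|s-a|$. Integrating against $2U'(s)\,ds$ between $a$ and $c$ gives the first inequality below. The second follows because $U'$ is decreasing:
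\begin{equation}\label{eq:two}
a\bigl(U(c)-U(a)\bigr)^2\le2\Delta(a,c),\qquad a\,w(a)\,(1-c/a)_+^2\le2\Delta(a,c)\qquad(a>0).
\end{equation}
Put $B=B_{\hat t}(p,\hat h)$ and $\phi=U(\hat t\hat h)-U(\hat tp)$. By \eqref{eq:gap} and \eqref{eq:basic},
\[
Q_n\phi-\langle p\phi\rangle-B=M_{\hat t}(Q_n,\hat h)-M_{\hat t}(Q_n,p)\ge-\gamma\delta/2 .
\]
The first inequality in \eqref{eq:two} gives $\|\phi\|_p^2\le2B$. Hence $B\le\sqrt{2\zeta B}+2\zeta\le B/2+3\zeta$, and so $B\le6\zeta$.

\subsection{Location of the scale}
We have $E_p(\hat t)\ge M_{\hat t}(p,\hat h)$ and $E_p(\hat t)=M_{\hat t}(p,p)$. Together with \eqref{eq:basic} and \eqref{eq:dev}, these give
\begin{equation}\label{eq:scale}
|E_p(\hat t)-\tfrac12|\le\sqrt\zeta+2\zeta\le\tfrac1{16}.
\end{equation}
Since $0\le V(z)\le z/4$, it follows that $7/16\le\langle pU(\hat tp)\rangle\le13/16$.

Let $A=\{|\log p-c|\le L/\gamma\}$ be a set of $p$-mass $1-\varrho\ge15/16$. It contains a point where $U(\hat tp)\ge3/8$ and a point where $U(\hat tp)\le7/8$. Now $U(\hat tp)$ is the logistic function of $\gamma\log(\hat tp)$, and this argument varies by at most $2L$ on $A$. Thus $|\gamma\log(\hat tp)|\le2L+\log7$ on $A$, and $w(\hat tp)\ge\gamma e^{-2L}/28$ there.

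The second inequality in \eqref{eq:two} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:final}
\max\{\TV(p,\hat f),\,1-\hat m\}\le\langle(p-\hat h)_+\rangle\le\varrho+e^L\sqrt{56B/\gamma}.
\end{equation}
Substituting $B\le6\zeta$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:eff}}
Write $\gamma=\gamma_n$, $\mathbb{G}_n=\sqrt n(P_n-P)$ and $F(s)=1/(1+e^{-s})$. The level sets of the model form a VC class. By Theorem~\ref{thm:main}(c), $\delta_n$-minimizers therefore exist with probability tending to one.

\subsection{Consistency}
Apply \eqref{eq:scale} and \eqref{eq:final} with $L=1$, $x=\log n$ and $\eps=0$. We have $\varrho_p(1/\gamma)\to0$ and $\zeta/\gamma\to0$. Hence $\hat\theta\to\theta_0$, $\hat m\to1$ and $E_p(\hat t)\to1/2$ in probability. Put $\hat a=\gamma\log\hat t$. Since
\[
|E_p(\hat t)-F(\hat a)|\le\gamma/4+P\min\{1,\gamma|\log p|\}\to0,
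\]
we also have $\hat a\to0$ in probability.

\subsection{Local expansion}
For $\theta$ near $\theta_0$ and $m$ near $1$, put
\[
\beta=(\theta-\theta_0,\log m),\qquad y_\beta=\log(mf_\theta/p),\qquad a=\gamma\log t .
\]
Let $\omega=4F'$, so that $0<\omega\le\omega(0)=1$ and $|\omega'|\le1$. Define
\begin{align*}
\phi_{\beta,a}&=\int_0^{y_\beta}\omega(a+\gamma\log p+\gamma s)\,ds,\\
\chi_{\beta,a}&=\int_0^{y_\beta}(e^s-1)\,\omega(a+\gamma\log p+\gamma s)\,ds .
\end{align*}
By \eqref{eq:gap},
\[
Z_n(\beta,a):=\frac4\gamma\bigl[M_t(P_n,mf_\theta)-M_t(P_n,p)\bigr]=(P_n-P)\phi_{\beta,a}-P\chi_{\beta,a}.
\]
Let $\psi=(\dot\ell,1)$ and $\bar I=P\psi\psi^\top=\mathrm{diag}(I,1)$. We claim that, as $(\beta,a,\gamma)\to0$,
\begin{equation}\label{eq:local}
P(\phi_{\beta,a}-\beta^\top\psi)^2=o(|\beta|^2),\qquad P\chi_{\beta,a}=\tfrac12\beta^\top\bar I\beta+o(|\beta|^2).
\end{equation}

Differentiability in quadratic mean gives $2(e^{y_\beta/2}-1)=\beta^\top\psi+o(|\beta|)$ in $L^2(P)$. Hence $(y_\beta-\beta^\top\psi)/|\beta|\to0$ in $P$-probability. At $P$-almost every point, the argument of $\omega$ tends to zero uniformly on the range of integration. Therefore
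\[
\frac{(\phi_{\beta,a}-\beta^\top\psi)^2}{|\beta|^2}\to0\qquad\text{and}\qquad\frac{\chi_{\beta,a}-\frac12(\beta^\top\psi)^2}{|\beta|^2}\to0
\]
in $P$-probability. Along any sequence, both expressions are uniformly integrable, because
\[
|\phi_{\beta,a}|\le|y_\beta|\le(\Lambda+1)|\beta|,\qquad0\le\chi_{\beta,a}\le e^{y_\beta}-1-y_\beta\le y_\beta^2+2(e^{y_\beta/2}-1)^2 .
\]
This proves \eqref{eq:local}.

\subsection{Stochastic remainder}
Choose $r_n\to0$ such that $\sqrt nr_n\to\infty$ and $|\hat\beta|,|\hat a|\le r_n$ with probability tending to one. For $0<r\le2r_n$, let
\[
\mathcal{R}_{n,r}=\bigl\{(\phi_{\beta,a}-\beta^\top\psi)/r:\ |\beta|\le r,\ |a|\le r_n\bigr\}.
\]
These functions are bounded by $G=\Lambda+1+|\psi|\in L^2(P)$. They are also $G$-Lipschitz in each of $\beta/r$ and $a$. Their $L^2(P)$ bracketing numbers at size $s\le1$ are thus at most $N(s)=(C/s)^{k+2}$, with $C\ge e$ independent of $n$ and $r$ \cite[Example 19.7]{vdV}. By \eqref{eq:local}, their $L^2(P)$ norms tend to zero uniformly.

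For fixed $\sigma\in(0,1)$ and large $n$, the bracketing maximal inequality \cite[Lemma 19.34]{vdV} gives
\[
e_n:=\sup_{r\le2r_n}\mathbb{E}\sup_{\phi\in\mathcal{R}_{n,r}}|\mathbb{G}_n\phi|\lesssim\int_0^\sigma\sqrt{\log N(s)}\,ds+\sqrt n\,P\bigl(G1_{\{G>\sigma\sqrt{n/\log N(\sigma)}\}}\bigr).
\]
The last term tends to zero because $PG^2<\infty$. Letting $\sigma\to0$ shows that $e_n\to0$.

Put $u=\sqrt n\beta$. Split its range into $|u|\le1$ and the shells $2^{j-1}<|u|\le2^j$, and use $r=2^j/\sqrt n$ on the $j$th piece. This gives
\[
\mathbb{E}\sup_{|\beta|,|a|\le r_n}\frac{n|(P_n-P)(\phi_{\beta,a}-\beta^\top\psi)|}{1+|u|^2}\le e_n\sum_{j\ge0}\frac{2^j}{4^{j-1}}\to0 .
\]
Together with \eqref{eq:local}, we obtain, uniformly for $|\beta|,|a|\le r_n$,
\[
nZ_n(\beta,a)=u^\top\mathbb{G}_n\psi-\tfrac12u^\top\bar Iu+o_P(1)(1+|u|^2).
\]

\subsection{Comparison with the efficient point}
The quadratic part is maximized at $u^*=(I^{-1}\mathbb{G}_n\dot\ell,0)=O_P(1)$. This point has $m=1$, so it is admissible with probability tending to one. By \eqref{eq:basic},
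\[
nZ_n(\hat\beta,\hat a)\ge nZ_n(u^*/\sqrt n,\hat a)-2n\delta_n .
\]
With $\hat u=\sqrt n\hat\beta$, it follows that
\[
(\hat u-u^*)^\top\bar I(\hat u-u^*)\le o_P(1)\bigl(1+|\hat u-u^*|^2\bigr).
\]
Hence $\hat u-u^*\to0$ in probability, which is the first assertion.

The argument applies equally along subsequences. If the second assertion failed, there would be $\gamma_j\to0$ and $n_j\uparrow\infty$ with $n_j\gamma_j/\log n_j\to\infty$ along which $R_{n_j,\gamma_j}$ does not tend to zero in probability. This contradicts the first assertion. \qed

\section{Proof of Corollary \ref{cor:two}}
Fix $\eps'\in(\eps,1/2)$. The level sets of the model form a VC class. Hence, almost surely for all large $n$, every admissible $Q_n$ satisfies \eqref{eq:near} with $\eps'$. Since $\tilde f_n$ is a $1$-minimizer of $S_1$, Theorem~\ref{thm:main}(c) gives $\langle p\wedge\tilde f_n\rangle\ge c(p,\eps',1)$.

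Now let $Q_n=P_n$, and let $\hat f_n$ be an $n^{-2}$-minimizer of $S_{1/\log n}$ over the whole model. By Theorem~\ref{thm:risk}, $\hat f_n\to p$ in $L^1$ in probability. In the next display, $M_t$ and $E_p$ are taken with $\gamma=1$. By \eqref{eq:dev} and \eqref{eq:gap},
\[
M_t(P_n,mf)\le E_p(t)+o_P(1),\qquad M_t(P_n,\hat f_n)=E_p(t)+o_P(1).
\]
The first relation holds uniformly in $(t,m,f)$. The second holds for each fixed $t$, because $U$ is bounded and continuous and $V$ is Lipschitz.

Thus both $\inf_{\mathcal{M}}S_1(P_n,\cdot)$ and $S_1(P_n,\hat f_n)$ converge in probability to $S_1(p,p)$. With probability tending to one, $\hat f_n$ is a $1$-minimizer of $S_1$. On that event, $\tilde f_n$ is a $2n^{-2}$-minimizer of $S_{1/\log n}$ over the whole model, and Theorem~\ref{thm:eff} applies. \qed

\end{document}
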